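# A Short Proof of the Optimal Design Rate in Heavy-Tailed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that a convex criterion $M_\alpha(\lambda;\mathcal A)$ determines, up to a logarithmic factor, how accurately a linear model can be estimated from a design $\lambda$ when the noise has only a bounded moment of order $1<\alpha\le2$. We give a shorter, self-contained proof of both halves of this result. For the upper bound, we replace median-of-means by a sum with its largest terms deleted, and analyze it with a single application of Markov's inequality. For the lower bound, we only need the probability that every response is zero. The proof does not use the von Bahr–Esseen, Hoeffding, or Le Cam inequalities. It holds at every sample size, improves both constants, and extends the lower bound to higher confidence levels and to adaptive sampling.

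## 1 Introduction

An experimenter with a limited budget has to decide how often to take each available measurement. In a linear model with finite-variance noise, the G-optimal design gives the classical answer when the goal is to estimate every mean response well (Pukelsheim, 2006).

The answer changes when the variance can be infinite. Anonymous (2026) showed that the G-optimal design can then lose a polynomial factor in the dimension, and introduced a criterion $M_\alpha$ to replace it. Their main result, Theorems 1 and 2 of that paper, gives upper and lower bounds on the estimation error that agree in their dependence on $M_\alpha$ and the sample size.

Their proof rests on several general tools. The upper bound combines a duality identity with a two-stage concentration argument, first within blocks of observations and then across blocks. The lower bound passes through total variation and hypothesis testing. We show that these tools can be dropped without weakening either bound, and without giving the estimator any knowledge of the noise or signal level.

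### 1.1 Problem Setup

We work in the model of Anonymous (2026). The action set $\mathcal A\subset\mathbb R^d$ is finite and spans $\mathbb R^d$, and a design $\lambda$ is a probability distribution on $\mathcal A$. The data are independent pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim\lambda$ and

$$y_i=x_i^\top\theta^*+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0,\qquad \mathbb E[|\varepsilon_i|^\alpha\mid x_i]\le\nu, \tag{1}$$

where $1<\alpha\le2$ and $\nu>0$. The law of the noise may vary with both $x_i$ and $i$. Throughout, we write

$$q=\frac{\alpha}{\alpha-1}\ge2,\qquad \|u\|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top u|,\qquad \|u\|_\lambda=\big(\mathbb E_{x\sim\lambda}|u^\top x|^q\big)^{1/q}.$$

The error of an estimator is $\|\widehat\theta-\theta^*\|_{\mathcal A}$, and the signal level is $B=\|\theta^*\|_{\mathcal A}$.

### 1.2 Contributions and Paper Outline

- **One exponential moment for the upper bound.** Lemma 1 in Section 2 controls a truncated sum and the number of truncated terms with the same exponential moment. This is the only concentration step in Theorem 1, which gives the original upper bound with no condition on $n$.
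- **One event for the lower bound.** Theorem 2 follows from the probability of an all-zero sample and the triangle inequality. It contains the original lower bound and adds the dependence on the confidence level.
- **Adaptive allocations.** The same event gives the lower bound when actions may depend on earlier responses (Section 4).

Section 3 states both theorems and compares the two proofs, and Section 5 credits the ideas taken from earlier work. Complete proofs are in Appendices A and B. They rely on none of the cited papers.

## 2 A Deviation Bound for Trimmed Sums

For $z\in\mathbb R^n$ and an integer $k\ge1$, let $T_k(z)$ be the sum of the entries that remain after deleting the $k$ entries of largest absolute value. Ties are broken by index, and $T_k(z)=0$ if $k\ge n$.

**Lemma 1** (Trimmed sums)**.** *Let $Z_1,\dots,Z_n$ be independent, with $\mathbb EZ_i=\mu$ and $\mathbb E|Z_i|^\alpha\le s^\alpha$ for some $s>0$. With probability at least $1-2e^{-k/2}$,*

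$$\left|\frac{T_k(Z)}{n}-\mu\right|\le12\,s\left(\frac{k}{6n}\right)^{1/q}.$$

*Proof Sketch.* Trimming commutes with scaling, so the analysis may choose units that the estimator does not know. In suitable units, let $S$ be the sum of the entries in $[-1,1]$ and let $N$ count the other entries. The main step is to replace each large entry by $+1$, *whatever its sign*. Applied to $\pm Z$, this produces the sums $\pm S+N$, so one exponential moment gives $|S-n\mu|+N\le k$. This inequality says both that $S$ is accurate and that trimming removes every large entry. See Appendix A.1. □

## 3 Estimation Under a Fixed Design

The criterion of Anonymous (2026) is

$$M_\alpha(\lambda;\mathcal A)=\max_{a\in\mathcal A}\Big(\inf_{u:\,u^\top a=1}\mathbb E_{x\sim\lambda}|u^\top x|^q\Big)^{-(\alpha-1)}.$$

Since $q(\alpha-1)=\alpha$, homogeneity gives

$$K:=M_\alpha(\lambda;\mathcal A)^{1/\alpha}=\sup_{u\ne0}\frac{\|u\|_{\mathcal A}}{\|u\|_\lambda}\in[1,\infty]. \tag{2}$$

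The upper bound uses the inequality $\|u\|_{\mathcal A}\le K\|u\|_\lambda$ through the following lemma. The lower bound uses a vector attaining the supremum.

**Lemma 2** (Weights)**.** *If $K<\infty$, then for each $a\in\mathcal A$ there is a function $w_a:\mathcal A\to\mathbb R$ such that*

$$\mathbb E_{x\sim\lambda}[w_a(x)\,x]=a,\qquad \mathbb E_{x\sim\lambda}|w_a(x)|^\alpha\le K^\alpha.$$

*Proof Sketch.* Minimize $\frac1q\|u\|_\lambda^q-a^\top u$ over $\mathbb R^d$. The first claim says that the gradient vanishes at the minimizer, and its inner product with the minimizer gives the second. See Appendix A.2. □

### 3.1 Estimation bounds

Given $\delta\in(0,1)$, put $L=\log(2|\mathcal A|/\delta)$ and $k=\lceil2L\rceil$. The estimator is

$$\widehat f_a=\frac1nT_k\big(w_a(x_1)y_1,\dots,w_a(x_n)y_n\big),\qquad \widehat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\max_{a\in\mathcal A}|a^\top\theta-\widehat f_a|. \tag{3}$$

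Like the original estimator, it depends on $\alpha$ but not on $\nu$ or $B$. When $K=\infty$, the next bound is vacuous and we set $\widehat\theta=0$.

**Theorem 1** (Upper bound at every sample size)**.** *For every design $\lambda$, every $n\ge1$ and $\delta\in(0,1)$, and every model satisfying Eq. (1), with probability at least $1-\delta$,*

$$\|\widehat\theta-\theta^*\|_{\mathcal A}\le24\,(\nu+B^\alpha)^{1/\alpha}M_\alpha(\lambda;\mathcal A)^{1/\alpha}\left(\frac{\log(2|\mathcal A|/\delta)}{n}\right)^{(\alpha-1)/\alpha}.$$

*Proof Sketch.* By Lemma 2, the weighted responses satisfy the hypotheses of Lemma 1 with $\mu=a^\top\theta^*$. A union bound covers all actions, and the fit in Eq. (3) costs a factor of two. See Appendix A.3. □

**Theorem 2** (Lower bound with confidence dependence)**.** *Fix a design $\lambda$, $n\ge1$, $\nu>0$, and $\delta\in(0,1/2)$. For every estimator $\widehat\theta$, possibly randomized, there is a model satisfying Eq. (1) and $B^\alpha\le\nu$ in which, with probability at least $\delta$,*

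$$\|\widehat\theta-\theta^*\|_{\mathcal A}\ge\frac{\nu^{1/\alpha}}4\min\left\{M_\alpha(\lambda;\mathcal A)^{1/\alpha}\left(\frac{\log(1/(2\delta))}{n}\right)^{(\alpha-1)/\alpha},\,1\right\}.$$

*Proof Sketch.* Take a suitably scaled maximizer $\theta$ in Eq. (2). Under both $\theta$ and $-\theta$, let the response at $x$ be nonzero with probability $|x^\top\theta|^q$. The whole sample is zero with probability $(1-\|\theta\|_\lambda^q)^n\ge2\delta$, and the resulting estimate cannot be close to both parameters. See Appendix A.4. □

Theorem 1 contains Theorem 1 of Anonymous (2026). Taking $\delta=1/4$ in Theorem 2 and using $(\log2)^{1/q}\ge\sqrt{\log2}>4/5$ gives their Theorem 2 with $c=1/5$.

### 3.2 Comparison with the original proof

The table lists what each proof uses and the constants it obtains.

| | Anonymous (2026), Appendices A.1–A.3 | This paper |
|---|---|---|
| Weights | A duality identity, from Hölder's inequality and constrained optimality conditions | A vanishing gradient |
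| Concentration | Centering, blocks, von Bahr–Esseen and Markov within blocks, Hoeffding across blocks | One pointwise inequality, then Markov |
| Lower bound | Total variation, tensorization, Le Cam, and a separate case for $M_\alpha=\infty$ | One event, then the triangle inequality |
| Sample size in the upper bound | $n\ge C\log(2\lvert\mathcal A\rvert/\delta)$ | $n\ge1$ |
| Constants | $C=128$, $c=1/8$ | $C=24$, $c=1/5$ |

The original concentration step could be abbreviated by quoting a theorem on robust mean estimation, but that only moves the work into the citation. Lemma 1 is proved in full. Its proof is short partly because it works with raw moments, which costs nothing here since the bound being proved already contains $\nu+B^\alpha$.

## 4 General Adaptive Allocations

Anonymous (2026, Corollary 1) extend their lower bound to allocations chosen before any response is seen. The all-zero event makes this restriction unnecessary. In an *adaptive allocation*, each $x_i$ is a function of the earlier observations and an independent random seed. Each response is drawn afresh from a law that depends on the chosen action and satisfies Eq. (1). Write $M_\alpha(\mathcal A)=\inf_\lambda M_\alpha(\lambda;\mathcal A)$.

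**Corollary 1** (Lower bound for adaptive allocations)**.** *Theorem 2 holds for every adaptive allocation of $n$ actions, with $M_\alpha(\mathcal A)$ in place of $M_\alpha(\lambda;\mathcal A)$.*

The proof, in Appendix B, applies the same construction to the design that the allocation follows when it sees only zeros.

For $\delta\le1/(4|\mathcal A|)$, the logarithms in Theorems 1 and 2 are both within a factor of two of $\log(1/\delta)$. On the class $B^\alpha\le\nu$, the zero estimator also has error at most $\nu^{1/\alpha}$. Hence, for such $\delta$, the minimax error on this class at confidence $1-\delta$ is

$$\nu^{1/\alpha}\min\left\{M_\alpha(\mathcal A)^{1/\alpha}\left(\frac{\log(1/\delta)}n\right)^{(\alpha-1)/\alpha},\,1\right\}$$

up to universal constants, whether or not adaptive sampling is allowed.

## 5 Related Work

The criterion and the characterization reproved here are due to Anonymous (2026), whose proof is the only earlier one we know. Our weights are theirs in a different parametrization, and our hard instance is theirs up to constants. We also keep their outline of weighting the responses, estimating each mean robustly, and fitting a parameter. That outline was used by Camilleri et al. (2021) under finite variance and by Tajdini et al. (2025) under heavy tails.

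The rate in Lemma 1 is known for median-of-means (Bubeck et al., 2013) and for the usual trimmed mean (Oliveira et al., 2025; Oliveira & Resende, 2025). Deleting the terms of largest modulus is classical (Mori, 1976). The comparison of trimming with truncation at a fixed level, on an event with few large observations, comes from Lugosi & Mendelson (2021) and Oliveira & Resende (2025). These analyses of trimming use one concentration argument for the count or the sample quantiles and another for the sum. So does the recent analysis of modulus trimming by Do & Nguyen (2026).

Bounding the exponential of an influence function by $1+z$ plus a power of $|z|$ is the method of Catoni (2012), extended to $\alpha<2$ by Chen et al. (2021). In its basic form, that method needs a known scale. Our addition is the choice of function in Eq. (4), which puts the count and the sum in the same exponent. We have not seen this choice elsewhere.

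Rare large rewards are standard hard instances for heavy-tailed bandits (Bubeck et al., 2013; Tajdini et al., 2025). Coupling two such instances on the all-zero sample is the argument of Devroye et al. (2016, Theorem 3.1) for a scalar mean. Theorem 2 and Corollary 1 carry that argument over to experimental design.

## References

Anonymous. Optimal experimental design in heavy-tailed linear regression. Under review at ICLR 2027, 2026.

Sébastien Bubeck, Nicolò Cesa-Bianchi, and Gábor Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

Romain Camilleri, Julian Katz-Samuels, and Kevin Jamieson. High-dimensional experimental design and kernel bandits. In *International Conference on Machine Learning*, 2021. arXiv:2105.05806.

Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

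Peng Chen, Xinghu Jin, Xiang Li, and Lihu Xu. A generalized Catoni's M-estimator under finite α-th moment assumption with α ∈ (1,2). *Electronic Journal of Statistics*, 15(2), 2021.

Luc Devroye, Matthieu Lerasle, Gábor Lugosi, and Roberto I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6), 2016.

Tuan Ngoc Do and Hai Duc Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

Gábor Lugosi and Shahar Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 49(1), 2021.

Toshio Mori. The strong law of large numbers when extreme terms are excluded from sums. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

Roberto I. Oliveira and Lucas Resende. Trimmed sample means for robust uniform mean estimation and regression. *Annals of Statistics*, 53(5), 2025.

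Roberto I. Oliveira, Paulo Orenstein, and Zoraida F. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.

Friedrich Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

Artin Tajdini, Jonathan Scarlett, and Kevin Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

## A Proofs for a Fixed Design

### A.1 Trimmed sums

*Proof of Lemma 1.* Since $T_k(cz)=cT_k(z)$ for $c>0$, we may rescale so that $s^\alpha=k/(6n)$. As $1/\alpha+1/q=1$, the claimed bound becomes $|T_k(Z)-n\mu|\le2k$.

Let $\phi(z)=z$ for $|z|\le1$ and $\phi(z)=1$ for $|z|>1$. Then

$$e^{\phi(z)}\le1+z+3|z|^\alpha\qquad\text{for all }z\in\mathbb R. \tag{4}$$

For $|z|\le1$, this follows from $e^z\le1+z+z^2$ and $z^2\le|z|^\alpha$. For $|z|>1$, the right-hand side exceeds $3$.

Put $S=\sum_iZ_i\mathbb I\{|Z_i|\le1\}$ and $N=\sum_i\mathbb I\{|Z_i|>1\}$, so that $\sum_i\phi(\pm Z_i)=\pm S+N$. For each sign, independence and Eq. (4) give

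$$\mathbb E\,e^{\pm S+N}\le(1\pm\mu+3s^\alpha)^n\le e^{\pm n\mu+k/2}.$$

Hence $\mathbb E\,e^{|S-n\mu|+N}\le2e^{k/2}$. By Markov's inequality, with probability at least $1-2e^{-k/2}$,

$$|S-n\mu|+N\le k.$$

On this event $N\le k$, so trimming deletes every entry outside $[-1,1]$. Thus $T_k(Z)$ is obtained from $S$ by removing at most $k$ terms, each in $[-1,1]$. Therefore $|T_k(Z)-n\mu|\le k+|S-n\mu|\le2k$. □

### A.2 The weights

*Proof of Lemma 2.* Since $K<\infty$, $\|\cdot\|_\lambda$ is a norm. The differentiable function $\frac1q\|u\|_\lambda^q-a^\top u$ therefore tends to infinity with $\|u\|_\lambda$ and has a minimizer $u$. Its gradient vanishes there, which means

$$\mathbb E_{x\sim\lambda}[w_a(x)\,x]=a\qquad\text{for}\qquad w_a(x)=\operatorname{sign}(u^\top x)\,|u^\top x|^{q-1}.$$

Multiplying by $u^\top$ and using Eq. (2) gives $\|u\|_\lambda^q=a^\top u\le K\|u\|_\lambda$, so $\|u\|_\lambda^{q-1}\le K$. Since $(q-1)\alpha=q$, we obtain $\mathbb E_{x\sim\lambda}|w_a(x)|^\alpha=\|u\|_\lambda^q\le K^\alpha$. □

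### A.3 The upper bound

*Proof of Theorem 1.* Assume $K<\infty$ and put $\sigma=(\nu+B^\alpha)^{1/\alpha}$. Convexity of $t\mapsto|t|^\alpha$ gives $\mathbb E[|y_i|^\alpha\mid x_i]\le2^{\alpha-1}\sigma^\alpha$. By Lemma 2, the variables $Z_i=w_a(x_i)y_i$ therefore satisfy the hypotheses of Lemma 1 with $\mu=a^\top\theta^*$ and $s=2^{1/q}\sigma K$.

Since $L>\log2>2/3$, we have $2L\le k\le3L$. By Lemma 1 and a union bound, with probability at least $1-2|\mathcal A|e^{-L}=1-\delta$,

$$\max_{a\in\mathcal A}|\widehat f_a-a^\top\theta^*|\le12\,\sigma K\left(\frac{k}{3n}\right)^{1/q}\le12\,\sigma K\left(\frac Ln\right)^{1/q}.$$

By Eq. (3), the same bound holds with $\widehat\theta$ in place of $\theta^*$. The triangle inequality completes the proof. □

### A.4 The lower bound

*Proof of Theorem 2.* Rescale the responses and the parameter so that $\nu^{1/\alpha}=2$. With $\ell=\log(1/(2\delta))$, the claimed error is then $r=\frac12\min\{K(\ell/n)^{1/q},1\}$. Let $\theta$ minimize $\|\cdot\|_\lambda$ on the compact set $\{u:\|u\|_{\mathcal A}=r\}$. By Eq. (2), $\|\theta\|_\lambda=r/K$, where $r/\infty=0$. Hence $p(x)=|x^\top\theta|^q$ satisfies

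$$p(x)\le\frac12\quad\text{for all }x\in\mathcal A,\qquad \bar p:=\mathbb E_{x\sim\lambda}\,p(x)\le\frac{\ell}{2n}. \tag{5}$$

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the actions. Define two models on the same probability space by

$$y_i^\pm=\begin{cases}\pm\,x_i^\top\theta/p(x_i),&U_i<p(x_i),\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$

Given $x_i$, the mean of $y_i^\pm$ is $\pm x_i^\top\theta$. Its absolute $\alpha$ moment is $|x_i^\top\theta|^\alpha p(x_i)^{1-\alpha}=1$ if $p(x_i)>0$, and zero otherwise. The noise thus has conditional $L^\alpha$ norm at most $1+r\le2$. Both models therefore satisfy Eq. (1), with $\theta^*=\pm\theta$ and $B=r\le\nu^{1/\alpha}$.

Let $E$ be the event that $U_i\ge p(x_i)$ for all $i$. By Eq. (5) and the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$,

$$\Pr(E)=(1-\bar p)^n\ge e^{-2n\bar p}\ge2\delta.$$

Run the estimator in both models with the same internal randomness. On $E$ it sees the same data and returns the same vector. Since $\|\theta-(-\theta)\|_{\mathcal A}=2r$, this vector has error at least $r$ in one of the models. The two error events therefore cover $E$, so one of them has probability at least $\delta$. □

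## B Lower Bound for Adaptive Allocations

*Proof of Corollary 1.* Let $x_1^0,\dots,x_n^0$ be the actions selected when every response is zero. They are functions of the random seed alone. Define the design $\lambda(a)=\frac1n\sum_i\Pr(x_i^0=a)$.

Rescale and construct $r$, $\theta$, and $p$ from $\lambda$ as in Appendix A.4. Run the allocation and the estimator under both response rules in Eq. (6), sharing the seed and the $U_i$, with the $U_i$ independent of the seed.

Let $E$ be the event that $U_i\ge p(x_i^0)$ for all $i$. On $E$, induction on $i$ shows that both runs select $x_i^0$ and observe zero. By Jensen's inequality and Eq. (5),

$$\Pr(E)=\mathbb E\prod_{i=1}^n\big(1-p(x_i^0)\big)\ge\mathbb E\exp\Big(-2\sum_{i=1}^np(x_i^0)\Big)\ge e^{-2n\bar p}\ge2\delta.$$

The two estimates agree on $E$, so one of the models has error at least $r$ with probability at least $\delta$, as in Appendix A.4. The claim follows because $M_\alpha(\lambda;\mathcal A)\ge M_\alpha(\mathcal A)$. □
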